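# Order-Sharp Projection Length of Real Matrices at Every Task Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass of exact fitting through jointly realizable linear-regression tasks multiplies the parameter error by a product of orthogonal projections. We determine, within absolute constant factors, how many tasks are needed to produce a given matrix. Let $A$ be a real square matrix with $\|A\|<1$ and nullity $k\ge1$. After removal of its fixed space, every cycle matrix other than the identity has this form. Put $K=(I-A^\top A)^{-1/2}(I-A)(I-A^\top A)^{-1/2}$, with singular values $s_1\ge s_2\ge\cdots$. For every $1\le r\le k$, the least number of orthogonal projections of corank at most $r$ whose product is $A$ is

$$\Theta\Big(s_1+\frac{\operatorname{tr}K+\max_j j\,s_j}{r}\Big).$$

The case $r=k$ concerns arbitrary orthogonal projections, and $r=1$ concerns Kaczmarz sweeps. As consequences, one factorization minimizes both the number of tasks and the total number of rows up to constants, and the possible spectra of a cycle are characterized up to a constant factor in its length. The construction runs rotations of all scales simultaneously through the same $r$ kernel directions. Random bases control their interaction without a logarithmic loss, and a fixed-point argument makes the product exact.

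**Keywords:** Continual learning, cyclic projections, Kaczmarz method, matrix factorization, inverse eigenvalue problem

## 1 Introduction

Exact minimum-change fitting of a linear task acts on the error as an orthogonal projection. Its corank is the rank of the task's data. A pass through $T$ tasks is therefore summarized by one matrix $A=P_T\cdots P_1$. Worst-case analyses of cyclic forgetting find a property shared by all such matrices, and then build tasks showing that the property cannot be improved. Both steps are parts of an inverse question: which matrices can be produced by $T$ tasks with $r$ rows each?

Kuo and Wu (1989) answered this for complex matrices when $T$ is unrestricted. Off their fixed spaces, the products are exactly the singular strict contractions. Oikhberg (1999, Theorem 1) estimated the number of factors through the norm, rank, and dimension. These data cannot determine the length of an individual matrix. For example, $\operatorname{diag}(1-\varepsilon,0)$ needs three factors, while $\operatorname{diag}(\varepsilon-1,0)$ needs order $1/\varepsilon$. Evron et al. (2022, Appendix C.2.1) met the factorization problem when they sought to convert a badly behaved contraction into a short task sequence. Swartworth et al. (2023) found the union of the numerical ranges of products of $T$ projections. Zhu (2026) obtained the sharp forgetting rate by realizing particular matrices along closed paths of subspaces, with task ranks that grow with the active dimension.

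Our first theorem determines the shortest length, up to absolute constants, for every real singular strict contraction and every task rank. Three quantities enter: the norm, the trace, and the weak trace norm of a single normalized matrix. Our second theorem gives the corresponding answer when only the eigenvalues are prescribed.

The main difficulty is the upper bound. Every factor has corank at most the nullity of $A$, which may be one in an arbitrarily large space. Treating the directions of $A$ one after another can waste a logarithmic factor. We instead assign each direction a time scale and superpose closed paths of all scales. Their signed areas produce the required rotation to first order. A change of norm and a random choice of bases make the nonlinear error a small fraction of the original problem. Repeating this correction has a geometrically decreasing cost.

**Related work.** Products of two projections satisfy an exact criterion due to Crimmins; see Corach and Maestripieri (2011) and Bhattacharjee and Sarkar (2024). Yu and Diakonikolas (2026) give tight convergence bounds for a prescribed Kaczmarz sweep, which is the forward problem. Bounds on the symmetric part of our matrix $K$ correspond to the inequality of Halperin (1962). Bounds on its skew part define Arlinskiĭ's class of contractions (Arlinskiĭ and Zagrebnov 2010).

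Several ingredients come from earlier work. Closed paths of graphs and their first-order generator are taken from Zhu (2026, Appendix A). The singular value bound in Lemma 4 is a finite form of Matsaev's theorem on Volterra operators (Gohberg and Kreĭn 1970). Lemma 8 adapts the renorming of Rota (1960), and Appendix B uses the triangular factorization of Livšic and Brodskiĭ (Brodskiĭ 1971). Oswald and Zhou (2017) used reordering to remove a logarithm from triangular truncation. We prove the versions of these facts that we need.

## 2 Model and main result

Task $i$ has a real data matrix $X_i$ with $n$ columns and labels $X_iw_\star$. Moving to the nearest exact fit multiplies $w-w_\star$ by the orthogonal projection $P_i$ onto $\ker X_i$. Its corank is $\operatorname{rank}(I-P_i)=\operatorname{rank}X_i$. All projections below are orthogonal. Define

$$N_r(A)=\min\{T:\ A=P_T\cdots P_1,\ \operatorname{rank}(I-P_i)\le r\}.$$

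A vector whose norm is preserved by such a product is fixed by every factor. Removing the fixed space thus leaves $N_r(A)$ unchanged. Unless $A=I$, what remains is singular and has norm less than one. If $k=\dim\ker A$, every factor has corank at most $k$. Hence $N_k(A)$ is the length of the shortest unrestricted factorization.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius, and trace norms, and $|X|=(X^\top X)^{1/2}$. Singular values $s_j$ are in nonincreasing order. The letter $C$, and the constants in $O(\cdot)$ and $\asymp$, are absolute. For $\|A\|<1$ put

$$D=(I-A^\top A)^{1/2},\qquad K=K(A)=D^{-1}(I-A)D^{-1},\qquad Z=DK .$$

Expanding $I-A^\top A$ gives

$$K+K^\top=I+Z^\top Z. \tag{1}$$

In particular $\operatorname{tr}K\ge n/2$. For any square matrix $X$, let

$$\|X\|_{(r)}=\max_j\lceil j/r\rceil s_j(X),\qquad \Lambda_r(X)=\|X\|_{(r)}+\frac{\operatorname{tr}X}{r}.$$

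**Theorem 1 (Projection length).** *There is an absolute constant $C$ such that, for every real square matrix $A$ with $\|A\|<1$ and every integer $1\le r\le\dim\ker A$,*

$$\tfrac1{10}\Lambda_r(K)\le N_r(A)\le C\Lambda_r(K). \tag{2}$$

Since $\max\{1,j/r\}\le\lceil j/r\rceil\le1+j/r$, this is the formula in the abstract.

**Corollary 2 (Tasks, rows, and dimensions).** *Let $A$ be a real $n\times n$ matrix with $\|A\|<1$.*

*(a) Suppose $A$ is singular. Let $T_0$ be the least number of factors, and $\rho_0$ the least total corank, among its factorizations. Then a single factorization has at most $CT_0$ factors and total corank at most $C\rho_0$.*

*(b) Suppose $A$ is the compression to $\mathbb R^n$ of a product of $T$ projections of total corank $\rho$ on a larger Euclidean space. Then $N_r(A\oplus0_r)\le C(T+\rho/r)$ for every $r\ge1$.*

The lower bound and the corollary are proved in Section 4. The upper bound occupies Sections 5–7.

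## 3 Possible spectra of a cycle

For $|z|<1$ put $\kappa(z)=(1-z)/(1-|z|^2)$. Then

$$2\operatorname{Re}\kappa(z)=1+\frac{|1-z|^2}{1-|z|^2}.$$

**Theorem 3 (The inverse eigenvalue problem).** *Let $z_1,\dots,z_d$ be a nonempty list in the open unit disk, closed under conjugation with multiplicities. Order it so that $\kappa_j=\kappa(z_j)$ has nonincreasing modulus. Fix $r\ge1$. Let $T$ be the least length of a product of real projections of corank at most $r$, in any finite dimension, whose eigenvalues include this list with algebraic multiplicity. Then*

$$T\asymp\max_j\lceil j/r\rceil|\kappa_j|+\frac1r\sum_j\operatorname{Re}\kappa_j. \tag{3}$$

*Proof.* Let $A_0$ be a real normal matrix with the given eigenvalues. Then $K(A_0\oplus0_r)$ is normal, with eigenvalues $\kappa_j$ and $r$ additional ones. The right side of (3) is at least $1/2$, so Theorem 1 gives the upper bound.

For the lower bound, remove the fixed space of a product $A$. Put $A$ in complex upper triangular Schur form, with $z_1,\dots,z_d$ first. Write $I-A^*A=G^*G$, with $G$ upper triangular. Then $|G_{jj}|^2\le(G^*G)_{jj}\le1-|z_j|^2$.

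The matrix $K$ is unitarily equivalent to $G^{-*}(I-A)G^{-1}$. The leading $j\times j$ minor of the latter has modulus at least $|\kappa_1\cdots\kappa_j|$. Lemma 4 below therefore gives

$$|\kappa_j|^j\le s_1(K)\cdots s_j(K)\le\min\{T^j,(8Tr)^j/j!\}.$$

Thus $|\kappa_j|\le\min\{T,8eTr/j\}$. By (1) and the diagonal entries of $(I-A)G^{-1}$,

$$2\sum_j\operatorname{Re}\kappa_j\le n+\|(I-A)G^{-1}\|_F^2=2\operatorname{tr}K\le2Tr .\qquad\square$$

Every $\kappa$ with $\operatorname{Re}\kappa>1/2$ occurs, at $z=(1-\kappa)/\bar\kappa$. The following normal examples, with $r=1$ and $1\le j\le d$, separate the terms of the formula.

| Values of $\kappa$ | Norm | Trace | Weak trace norm | Length |
|---|---|---|---|---|
| $1\pm \mathrm id/j$ | $\asymp d$ | $\asymp d$ | $\asymp d$ | $\asymp d$ |
| $1+d/j$, each twice | $\asymp d$ | $\asymp d\log d$ | $\asymp d$ | $\asymp d\log d$ |
| $1\pm \mathrm id$ | $\asymp d$ | $\asymp d$ | $\asymp d^2$ | $\asymp d^2$ |

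The first two rows have comparable singular values and different lengths. In the first, realizing the invariant planes one at a time would cost order $d\log d$.

## 4 Lower bounds and triangular Gram matrices

**Lemma 4 (Three obstructions).** *Let $P_1,\dots,P_T$ be projections of total corank $\rho$ on a Euclidean space containing $\mathbb R^n$. Suppose their product agrees on $\mathbb R^n$ with an $n\times n$ strict contraction $A$. Then*

$$\|K\|\le T,\qquad\operatorname{tr}K\le\rho,\qquad s_j(K)\le8\rho/j .$$

*Proof.* Write $I-P_i=v_iv_i^\top$, where $v_i$ has orthonormal columns. Let $L$ have blocks $v_i^\top v_j$ for $j\le i$, and zero blocks otherwise. It is a $\rho\times\rho$ unit lower triangular matrix with $\|L\|\le T$. Its symmetric part $\Sigma$ is positive definite and has trace $\rho$.

For $x\in\mathbb R^n$, put $g_i(x)=v_i^\top P_{i-1}\cdots P_1x$. Step $i$ subtracts $v_ig_i(x)$. Hence $v_i^\top x=(Lg(x))_i$, and $\|g(x)\|=\|Dx\|$ by Pythagoras. Write $g(x)=JDx$ with $J$ an isometry. Then

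$$\langle x,(I-A)x'\rangle=\langle Lg(x),g(x')\rangle,\qquad\text{so}\qquad K=J^\top L^\top J .$$

This proves the first two bounds, and $s_j(K)\le s_j(L)$.

Let $S=L-\Sigma$ be the skew part. For $u>0$,

$$(1+u)^\rho=\det(I+uL)=\det(I+uS)\det\big(I+u\Sigma^{1/2}(I+uS)^{-1}\Sigma^{1/2}\big).$$

The eigenvalues of the last matrix have real part at least one, and $\det(I+uS)=\prod_i(1+u^2s_i(S)^2)^{1/2}$. If $s_j(S)>0$, the choice $u=1/s_j(S)$ gives $2^{j/2}\le e^{\rho u}$. So $s_j(S)\le3\rho/j$. Since $s_j(\Sigma)\le\rho/j$, Weyl's inequality yields $s_j(L)\le4\rho/\lceil j/2\rceil$. $\square$

The lemma gives $\Lambda_r(K)\le T+9\rho/r$. With $\rho\le Tr$, this is the lower bound in (2).

*Proof of Corollary 2.* For (a), note that $T_0\le\rho_0\le kT_0$, and take $r=\lceil\rho_0/T_0\rceil$. Lemma 4, applied to the two optimal factorizations separately, gives $\Lambda_r(K)\le T_0+9\rho_0/r\le10T_0$. Now use (2) and $rT_0\le2\rho_0$.

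For (b), the components of the vectors $P_T\cdots P_1x$, $x\in\mathbb R^n$, orthogonal to $\mathbb R^n$ span a space of dimension at most $\rho$. One more projection removes them. Thus $\Lambda_r(K)\le T+1+18\rho/r$. Apply (2) to $A\oplus0_r$, for which the normalized matrix is $K\oplus I_r$. $\square$

## 5 Elementary moves with $r$ free directions

Fix an orthogonal decomposition $\mathbb R^n=E\oplus F$ with $\dim F=r$. For a linear map $Y:E\to\mathbb R^n$, let $\ell(Y)$ be the least number of projections of corank at most $r$ whose product agrees with $Y$ on $E$. If $V$ is orthogonal on $\mathbb R^n$ and $H:E\to E$, then

$$\ell(VYH)\le\ell(VH)+\ell(Y). \tag{4}$$

Indeed, first realize $VH$, and then apply the projections for $Y$ conjugated by $V$. Orthogonal maps of $E$ are extended by the identity on $F$.

**Lemma 5 (Damping and reflection).**

*(a) If $0\preceq H\preceq I$ on $E$, then $\ell(H)\le2\lceil\operatorname{rank}(I-H)/r\rceil$.*

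*(b) Let $P$ be a projection of rank at most $r$ on $\mathbb R^n$, and let $T\ge2$ be an integer. There is a symmetric $H$ on $E$ such that $\ell((I-2P)H)\le T$ and $0\preceq I-H\preceq(5/T)P_EP|_E$.*

*Proof.* (a) Treat at most $r$ orthonormal eigenvectors $e_j$ at a time, with eigenvalues $h_j$. Choose orthonormal $f_j\in F$. Project onto the subspace obtained from $E$ by replacing $e_j$ with $\sqrt{h_j}e_j+\sqrt{1-h_j}f_j$, and then project onto $E$.

(b) Let $e_j$ be orthonormal eigenvectors for the nonzero eigenvalues $\sin^2(\theta_j/2)$ of $P_EP|_E$, where $0<\theta_j\le\pi$. There are at most $r$ of them. Their reflections are orthonormal, so

$$(I-2P)e_j=\cos\theta_j\,e_j+\sin\theta_j\,f_j$$

with orthonormal $f_j\in F$. When $\theta_j=\pi$, choose $f_j$ to complete the family. The rest of $E$ is fixed by the reflection.

For $i=1,\dots,T$, project onto the subspace obtained by turning each $e_j$ toward $f_j$ through $i\theta_j/T$. This realizes $(I-2P)H$, where $He_j=\cos^T(\theta_j/T)e_j$ and $H=I$ on the rest of $E$. Finally, $1-\cos^T(\theta/T)\le\theta^2/(2T)\le(5/T)\sin^2(\theta/2)$. $\square$

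A *closed path* of length $T$ is a sequence of linear maps $W_i:E\to F$ with $W_0=W_T=0$. Put $\Delta W_i=W_i-W_{i-1}$, and stack these maps for $1\le i\le T$ as $W,\Delta W:E\to F^T$. Summation by parts gives

$$\operatorname{sym}(W^\top\Delta W)=\tfrac12\Delta W^\top\Delta W, \tag{5}$$

where sym and skew denote symmetric and skew parts. The *interaction matrix* $M$ of the path is block lower triangular, with

$$M_{ii}=W_iW_i^\top,\qquad M_{ij}=\Delta W_iW_j^\top\quad(j<i).$$

**Lemma 6 (The exact product along a path).** *The matrix*

$$B=I-W^\top(I+M)^{-1}\Delta W \tag{6}$$

*satisfies $\ell(B)\le T$. If $\|M\|\le1/2$, then $0\preceq I-B^\top B\preceq6\,\Delta W^\top\Delta W$.*

*Proof.* Project $(u_0,0)$ successively onto the graphs of $W_1,\dots,W_T$, obtaining the points $(u_i,W_iu_i)$. Each graph has codimension $r$. Step $i$ adds a normal vector $(-W_i^\top g_i,g_i)$, so

$$u_i=u_0-\sum_{j\le i}W_j^\top g_j,\qquad g_i=\Delta W_iu_{i-1}-W_iW_i^\top g_i .$$

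These equations say that $(I+M)g=\Delta Wu_0$ and $u_T=u_0-W^\top g$. The diagonal blocks of $I+M$ are positive definite, which gives (6). The squared norm lost is $\sum_i(\|g_i\|^2+\|W_i^\top g_i\|^2)\le(1+\|M\|)\|g\|^2$. $\square$

## 6 One round of correction

We measure a rotation relative to the squared norm that may be spent on it. For any $0\prec D\preceq I$, put

$$X_D=D^{-1}XD^{-1},\qquad\|X\|_D=\|X_D\|.$$

This norm is submultiplicative. For orthogonal $U$, put

$$\lambda(U,D)=\Lambda_r((I-U)_D),\qquad Z_U=(I-U)D^{-1}.$$

We also write $[Z]=(\|Z\|^2+\|Z\|_F^2/r)^{1/2}$. The inequalities of Weyl and Cauchy–Schwarz give

$$\begin{gathered}\|X+X'\|_{(r)}\le2\|X\|_{(r)}+2\|X'\|_{(r)},\qquad\|X\|_{(r)}\le\|X\|+\|X\|_*/r,\\ \|Z^\top XZ'\|+\|Z^\top XZ'\|_*/r\le\|X\|\,[Z]\,[Z'].\end{gathered} \tag{7}$$

Both $Z_U$ and $Z_{U^\top}$ have Gram matrix $2\operatorname{sym}(I-U)_D$. Hence

$$2\operatorname{tr}(I-U)_D=\|Z_U\|_F^2,\qquad[Z_U]^2=[Z_{U^\top}]^2\le2\lambda(U,D). \tag{8}$$

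The identity $(I-UV)_D=(I-U)_D+(I-V)_D-Z_{U^\top}^\top Z_V$ now yields

$$\lambda(UV,D)\le C\lambda(U,D)+C\lambda(V,D). \tag{9}$$

If $D_0^2\preceq D^2$, then $\|D^{-1}D_0\|\le1$. Consequently $\|X\|_D\le\|X\|_{D_0}$ and $\lambda(U,D)\le\lambda(U,D_0)$.

The next statement supplies the simultaneous paths. It is proved in Appendix A.

**Proposition 7 (A path with small interaction).** *Let $D\succ0$, and let $S$ be skew symmetric on $E$, with all nonzero singular values at least one. Let $\Pi$ project onto $\operatorname{ran}S$. Suppose $t\ge1$ and*

$$\|S\|_{(r)}\le t,\qquad\|DS\|_F^2\le rt,\qquad\|D^2S\|\le8 .$$

*For every integer $q\ge2$, there is a closed path of length at most $16qt$ such that*

$$W=\xi|S|D,\qquad\Delta W=q^{-1}\xi'\Pi D,\qquad\operatorname{skew}(W^\top\Delta W)=-q^{-1}DSD,$$

*with $\|\xi\|,\|\xi'\|\le C$ and $\|M\|\le C/q$.*

The hypothesis on $D^2S$ need not hold for the original $D$. It can be arranged by spending less norm.

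**Lemma 8 (Renorming).** *Let $U\in SO(E)$ and $\lambda(U,D)\le t$. There are $D_0\succ0$ with $D_0^2\preceq D^2$ and a skew symmetric $S_0$ such that $U=\exp(D_0S_0D_0)$ and*

$$\|S_0\|_{(r)}\le Ct,\qquad\|D_0S_0\|_F^2\le Crt,\qquad\|D_0^2S_0\|\le8 .$$

*Proof.* Write $U=e^\Theta$, with $\Theta$ skew and $\|\Theta\|\le\pi$. Inspection of each invariant plane gives matrices $g,g'$ of bounded norm with

$$\Theta=g(I-U),\qquad\Theta=\operatorname{skew}U+(I-U)^\top g'(I-U).$$

By (7) and (8), $[\Theta D^{-1}]^2\le Ct$ and $\|\Theta_D\|_{(r)}\le Ct$. Define

$$D_0^{-2}=\sum_{i\ge0}8^{-2i}\Theta^iD^{-2}(\Theta^\top)^i,\qquad S_0=\Theta_{D_0}.$$

Then $D_0^2\preceq D^2$ and $\Theta D_0^{-2}\Theta^\top\preceq64D_0^{-2}$. The second inequality says $\|D_0^2S_0\|\le8$. Also

$$\|D_0S_0\|_F^2=\operatorname{tr}(\Theta D_0^{-2}\Theta^\top)\le\sum_i(\pi/8)^{2i}\|\Theta D^{-1}\|_F^2\le Crt.$$

The matrices $\Omega_i=8^{-i}D^{-1}(\Theta^\top)^iD_0$ satisfy $\sum_i\Omega_i^\top\Omega_i=I$. Expanding $S_0=D_0(D_0^{-2}\Theta D_0^{-2})D_0$ gives

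$$S_0=\sum_{i,j\ge0}(-1)^i8^{-i-j}\,\Omega_i^\top(\Theta^{i+j+1})_D\,\Omega_j .$$

The term $i=j=0$ has $\|\cdot\|_{(r)}$ at most $Ct$. By (7), every other term is bounded in the norm $\|\cdot\|+\|\cdot\|_*/r$ by $(\pi/8)^{i+j}[\Theta D^{-1}]^2$. Summing in that norm proves the remaining bound. $\square$

**Lemma 9 (Correction).** *Let $U\in SO(E)$ and $\lambda(U,D)\le t$, where $t\ge1$. There are $V,U',Q\in SO(E)$ and a symmetric $H$ on $E$ such that $U=VU'Q$ and*

$$\ell(VH)\le Ct,\qquad\|I-H\|_D\le1,\qquad\|I-Q\|_D\le C,\qquad\lambda(U',D)\le t/4 .$$

*Proof.* Take $D_0,S_0$ from Lemma 8. It suffices to prove the estimates for $D_0$, which we now call $D$. Let $\Pi$ be the spectral projection of $|S_0|$ on $[1,\infty)$. Put

$$S=S_0\Pi,\qquad\Theta=DSD,\qquad Q=e^{-\Theta}U .$$

Duhamel's formula gives

$$(Q-I)_D=\int_0^1e^{-uSD^2}(S_0-S)\,e^{uD^2S_0}\,du,$$

so $\|I-Q\|_D\le e^{16}$.

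For matrices of the form $X=D|S|hD$, let $\nu(X)$ be the least possible $\|h\|$. Since $\|D^2|S|\|\le8$, these matrices form an algebra, and

$$\nu(XX')\le8\nu(X)\nu(X'),\qquad\|DXD^{-1}\|\le8\nu(X). \tag{10}$$

Moreover $\nu(\Theta)\le1$, and $\nu(D\Pi hD)\le\|h\|$ for all $h$.

Apply Proposition 7 with $Ct$ in place of $t$. The integer $q$ will be a large absolute constant, and the constants below do not depend on it. By (5) and (6), the resulting product satisfies

$$\nu(B-I-\Theta/q)\le C/q^2 .$$

The matrix $e^{\Theta/q}$ satisfies the same estimate. By (10), multiplication on either side by $B$ or $e^{\pm\Theta/q}$ increases $\nu$ by a factor of at most $1+C/q$. Telescoping gives

$$\nu(e^{-\Theta}B^q-I)\le C/q. \tag{11}$$

Let $B^q=VH$ be the polar decomposition. By (10), $\|DB^jD^{-1}\|\le C$ for $0\le j\le q$. Lemma 6 then gives

$$0\preceq I-H\preceq I-H^2=\sum_{j<q}(B^j)^\top(I-B^\top B)B^j\preceq(C/q)D^2 .$$

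For large $q$ it follows that $\|I-H\|_D\le1$ and $\|H^{-1}-I\|_D\le C/q$. The matrix $B$ fixes $\ker(\Pi D)$ pointwise, and hence so does $H$. Thus the symmetric matrix $(H^{-1}-I)_D$ vanishes on $\ker\Pi$, and $\nu(H^{-1}-I)\le C/q$.

Put $U'=V^\top e^\Theta$, so that $U=VU'Q$. Since $U'^\top=(e^{-\Theta}B^q)H^{-1}$, equations (10) and (11) give

$$I-U'^\top=D|S|hD,\qquad\|h\|\le C/q .$$

Transposition leaves $\lambda$ unchanged, so (8) yields

$$\lambda(U',D)=\big\||S|h\big\|_{(r)}+\frac{\|D|S|h\|_F^2}{2r}\le\frac{Ct}q .$$

Fix $q$ so that this is at most $t/4$ and $\|I-DU'^\top D^{-1}\|<1$. The latter ensures $\det U'=\det V=1$. Finally, $\ell(VH)\le q\,\ell(B)\le Cq^2t$. $\square$

## 7 All singular strict contractions

The corrections end at a matrix covered by the following lemma, proved in Appendix B.

**Lemma 10 (An exact last step).** *There is an absolute $\eta>0$ such that every strict contraction $B$ on $E$ with $\|K(B)-\frac12I\|\le\eta$ satisfies $\ell(B)\le10\lceil\dim E/r\rceil$.*

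*Proof of the upper bound in Theorem 1.* Return to $D,K,Z$ from Section 2, and put $t=\Lambda_r(K)$. By (1), $t\ge1/2$, $n/r\le2t$, and $[Z]^2\le2t$.

Choose $F\subseteq\ker A$ of dimension $r$, and let $E=F^\perp$. Then $N_r(A)\le1+\ell(A|_E)$, so we may assume $E\ne\{0\}$. Both $D$ and $|A|$ preserve $E$, and $D=I$ on $F$. Let $\delta>0$ be a small absolute constant, to be fixed at the end, and put $\varepsilon=\delta^2$.

**The polar factor.** Write $A=U|A|$ with $U$ orthogonal, and put $c=(I+|A|)^{-1}$. Since $I-U=(I-A)-UD^2c$,

$$Z_U=Z-UDc,\qquad(I-U)_D=K-c+Z_{U^\top}^\top Dc .$$

As $[I]^2\le Ct$, equations (7) and (8) give $\lambda(U,D)\le Ct$.

**Two reflections.** Choose orthonormal bases $f_j$ of $F$ and $f_j'$ of $UF$ whose matrix of inner products is diagonal and nonnegative. The vectors $f_j+f_j'$ are orthogonal, with norms at least $\sqrt2$. Let $P$ project onto their span. The reflection $V_1=I-2P$ exchanges $F$ and $UF$.

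For $f\in F$ we have $D^{-1}Uf=f-Z_{U^\top}^\top f$. Hence $\|D^{-1}P\|^2\le Ct$, that is, $P\preceq CtD^2$. Since $P$ has rank $r$, this gives $\lambda(V_1,D)\le Ct$.

The matrix $V_1U$ preserves $E$. If its determinant on $E$ is one, set $V_2=I$. Otherwise it has a unit eigenvector $v\in E$ with eigenvalue $-1$, and we set $V_2=I-2vv^\top$. In that case $2D^{-1}v=D^{-1}(I-V_1U)v$, so (8) and (9) give $vv^\top\preceq CtD^2$. In both cases

$$U_2=(V_2V_1U)|_E\in SO(E),\qquad\lambda(U_2,D)\le Ct .$$

From now on $D$ and $|A|$ are restricted to $E$. Lemma 5(b) provides $H_1,H_2$ with $\ell(V_iH_i)\le Ct/\varepsilon$ and $\|I-H_i\|_D\le\varepsilon$.

**Iteration.** For $i\ge2$ put $D_i=(\varepsilon2^{-i})^{1/2}D$ and $t_i=2^{2-i}t_2$, where $t_2=Ct/\varepsilon$ bounds $\lambda(U_2,D_2)$. While $t_i\ge1$, apply Lemma 9 to $(U_i,D_i,t_i)$. It gives $U_i=V_{i+1}U_{i+1}Q_{i+1}$ and a matrix $H_{i+1}$ with

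$$\ell(V_{i+1}H_{i+1})\le Ct_i,\qquad\|I-H_{i+1}\|_D+\|I-Q_{i+1}\|_D\le C\varepsilon2^{-i}.$$

The induction continues because $\lambda(U_{i+1},D_{i+1})=2\lambda(U_{i+1},D_i)\le t_{i+1}$.

At the first index $j$ with $t_j<1$, we have $\|I-U_j\|_D\le\varepsilon$. Set

$$V=V_1\cdots V_j,\qquad H=H_j\cdots H_1,\qquad Q=U_jQ_j\cdots Q_3 .$$

Then $U|_E=VQ$. By (4), submultiplicativity, and the Neumann series,

$$\ell(VH)\le Ct/\varepsilon,\qquad\|I-Q\|_D+\|I-H^{-1}\|_D\le C\varepsilon .$$

**Completion.** Put $H_0=I-\delta D^2$ and $B=QH_0H^{-1}$. Then

$$A|_E=V\,\big(Q|A|H_0^{-1}Q^\top\big)\,B\,H. \tag{12}$$

For $\delta\le1/2$, the matrix in parentheses is a positive semidefinite contraction, since $\sqrt{1-x}\le1-\delta x$ on $[0,1]$. Furthermore,

$$(I-B)_D=\delta I+O(\delta^2),\qquad(I-B^\top B)_D=2\delta I+O(\delta^2).$$

So $B$ is a strict contraction, and $\Omega=\sqrt{2\delta}\,D(I-B^\top B)^{-1/2}$ satisfies $\Omega^\top\Omega=I+O(\delta)$. Therefore

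$$K(B)=\tfrac12\Omega^\top(I+O(\delta))\Omega=\tfrac12I+O(\delta).$$

Fix $\delta$ small enough for Lemma 10. Applying (4), Lemma 5(a), and Lemma 10 to (12) gives

$$\ell(A|_E)\le Ct/\delta^2+12\lceil n/r\rceil=O(t).\qquad\square$$

## 8 Regression realizations and scope

Each projection in the construction is the exact update for a task whose rows form an orthonormal basis of its kernel. Labels generated by one vector $w_\star$ make the tasks jointly realizable. The resulting cycle reproduces $A$ exactly, and hence reproduces the endpoint error $A^mx$ for every initial error $x$ and every number of passes $m$.

Theorem 1 thus converts any worst-case question about the cycle matrix into a question about one explicit inequality, at the price of a constant factor in $T$. Among strict contractions of nullity at least $r$, every cycle of $T$ tasks of rank at most $r$ has $\Lambda_r(K)\le10T$. Every such matrix with $\Lambda_r(K)\le T/C$ is such a cycle. This covers the norm lost in a given pass and the distance to the solution set. The residuals of the individual tasks also depend on the factors, and the theorem does not prescribe them.

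In the notation of Lemma 4, with $v=(v_1,\dots,v_T)$, a full cycle satisfies $I-A=vL^{-1}v^\top$. Its eigenvalues other than one are those of the block Gauss–Seidel matrix $I-L^{-1}v^\top v$. Theorem 3 therefore also describes the spectra of block Gauss–Seidel sweeps on positive semidefinite systems with identity diagonal blocks.

## 9 Discussion and conclusion

The length of a cycle matrix has two components. The term $\|K\|$ is a number of sequential fits that larger tasks cannot reduce. The term $\operatorname{tr}K+\max_jjs_j(K)$ is a number of rows, and it can be divided among tasks of any rank up to the nullity. Up to constants, there is no other obstruction.

The upper constant in (2) is large, and we have not optimized it. The results concern exact factorization of finite real matrices. They do not give the exact integer $N_r(A)$, or the shortest length when an approximation error is allowed.

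## A A closed path on all scales

We prove Proposition 7. Let $T=4^p$ be the least power of four with $T\ge4qt$. At level $l$, divide $\{1,\dots,T\}$ into $4^l$ consecutive intervals of length $n_l=T4^{-l}$.

### A.1 Scalar paths

Let $a$ be an interval of level $l$, where $1\le l<p$. Define sequences supported on $a$ by their values on its four quarters:

$$\psi_a^1=\frac{(1,-1,-1,1)}{\sqrt{n_l}},\qquad\psi_a^2=\frac{(1,-3,3,-1)}{\sqrt{5n_l}}.$$

Put $\phi_a^\alpha(i)=n_l^{-1}\sum_{j\le i}\psi_a^\alpha(j)$. Each $\psi_a^\alpha$ is orthogonal to affine sequences on $a$. Hence $\phi_a^\alpha$ is supported on $a$, vanishes at its right endpoint, and has sum zero. The entries of both sequences are at most $2n_l^{-1/2}$ in modulus, and $\|\phi_a^\alpha\|\le1$.

On any interval of a finer level, $\psi_a^\alpha$ is constant and $\phi_a^\alpha$ is affine. It follows that the $\psi_a^\alpha$ are orthonormal and that $\langle\phi_a^\alpha,\psi_{a'}^{\alpha'}\rangle=0$ for $a\ne a'$. Direct summation gives

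$$\langle\phi_a^2,\psi_a^1\rangle=-\langle\phi_a^1,\psi_a^2\rangle=\gamma:=\frac1{8\sqrt5},\qquad\langle\phi_a^\alpha,\psi_a^\alpha\rangle=\frac1{2n_l}. \tag{13}$$

Let $E_l=F^{4^l}$, with one coordinate $x_a\in F$ for each interval of level $l$. Define maps from $\bigoplus_{1\le l<p}E_l$ to $F^T$ by

$$\Psi^\alpha x=\sum_a\psi_a^\alpha\otimes x_a,\qquad\Phi^\alpha x=\sum_a\phi_a^\alpha\otimes x_a.$$

A subscript $l$ denotes restriction to $E_l$. Each $\Psi^\alpha$ is an isometry. The zero sums and Cauchy–Schwarz give $\|(\Phi_l^\alpha)^\top f\|\le n_l\|\Delta f\|$. Taking $f=\Phi_{l'}^\alpha x$ shows that $\|(\Phi_l^\alpha)^\top\Phi_{l'}^\alpha\|\le4^{-|l-l'|}$. Hence $\|\Phi^\alpha\|\le2$.

### A.2 Assigning directions to levels

Put $w_l=n_l/q$. Let $\Pi_l$ be the spectral projection of $|S|$ on $(w_l/4,w_l]$. Since $w_1\ge t$ and $w_{p-1}/4<1$, these projections sum to $\Pi$. If $s_j(S)>w_l/4$, then $j/r\le4t/w_l\le4^l$. So $\operatorname{rank}\Pi_l\le\dim E_l$.

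Let $G_1$ map each $\operatorname{ran}\Pi_l$ isometrically into $E_l$ and vanish on $\ker\Pi$. Put

$$w=\sum_lw_l\Pi_l,\qquad G_2=\frac1{2\gamma}G_1\sum_lw_l^{-1}S\Pi_l .$$

Then $\|G_2\|\le9$. For matrices $R_l\in SO(E_l)$ to be chosen, let $R=\bigoplus_lR_l$ and define

$$W=\sum_{\alpha=1}^2\Phi^\alpha RG_\alpha wD,\qquad\text{so that}\qquad\Delta W=\frac1q\sum_{\alpha=1}^2\Psi^\alpha RG_\alpha D .$$

This is a closed path. The required factorizations of $W$ and $\Delta W$ hold because $w$ commutes with $|S|$ and $w\preceq4|S|$. By (13),

$$\operatorname{skew}(W^\top\Delta W)=\frac\gamma qDw(G_2^\top G_1-G_1^\top G_2)D=-\frac1qDSD .$$

It remains to choose $R$ so that $\|M\|\le C/q$.

The matrix $q\,\Delta WW^\top$ is the sum of the four terms

$$\Psi^\alpha RbR^\top(\Phi^{\alpha'})^\top,\qquad b=G_\alpha D^2wG_{\alpha'}^\top .$$

Fix one of them and omit the superscripts. Since $\|D^2w\|=\|wD^2\|\le32$, we have $\|b\|\le C$. For $l<l'$, its blocks by level satisfy

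$$\|b_{ll'}\|\le Cw_{l'}\|\Pi_lD^2\|\le C4^{l-l'}.$$

Thus the strictly upper block part of $b$ has norm at most $C$. So does the block diagonal part, and by subtraction so does the strictly lower part.

Let $\beta_l=\operatorname{tr}(b_{ll})/\dim E_l$. We have $|\operatorname{tr}b_{ll}|\le C\|DS\Pi_l\|_F^2/w_l$ and $w_l\dim E_l=Tr/q\ge4rt$. Hence

$$\sum_l|\beta_l|\le C. \tag{14}$$

Put $b^\circ=b-\bigoplus_l\beta_lI$. Its diagonal blocks have trace zero.

### A.3 Random bases

We use concentration on the special orthogonal group (Meckes 2019, Theorem 5.17). If $R_0$ is Haar distributed on $SO(N)$, $N\ge4$, and $f$ is 1-Lipschitz in the Frobenius norm, then

$$\Pr(|f(R_0)-\mathbb Ef|>u)\le2e^{-c_0Nu^2}$$

with an absolute $c_0>0$.

For unit vectors $x,y$ and a traceless $h$ with $\|h\|\le1$, the functions $x^\top R_0y$ and $x^\top R_0hR_0^\top y$ have mean zero and are 2-Lipschitz. Let $P,P'$ be fixed projections of rank at most $d$. The unit spheres of their ranges have $1/4$-nets of size at most $9^d$. A union bound shows that, for every sufficiently large absolute $\tau$, each of the inequalities

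$$\|PR_0P'\|\le\tau\sqrt{d/N},\qquad\|PR_0hR_0^\top P'\|\le\tau\sqrt{d/N} \tag{15}$$

fails with probability at most $e^{-\tau d}$.

Let $J$ be an interval of level $e$, where $1\le e\le p$. Define a diagonal matrix $\chi_J$ on $\bigoplus E_l$ as follows. It multiplies $x_a$ by one if $a\subseteq J$, by $2^{l-e}$ if $a\supsetneq J$ has level $l$, and by zero otherwise. On $E_l$ it is $2^{-(e-l)_+}$ times a projection of rank $d_l=r4^{(l-e)_+}$. Note that

$$2^{-(e-l)_+}\sqrt{d_l/\dim E_l}=2^{-e},\qquad\sum_{l'<l}d_{l'}\le e\,d_l .$$

We claim that some $R$ satisfies

$$\|\chi_JRb^\circ R^\top\chi_{J'}\|\le C\sqrt e\,2^{-e} \tag{16}$$

for all four matrices $b$, all levels $e$, and all intervals $J,J'$ of level $e$.

Take the $R_l$ independent and Haar distributed, and fix $b,J,J',l$. The range $\mathcal Y_l$ of the block row $(b_{ll'}R_{l'}^\top\chi_{J'})_{l'<l}$ is independent of $R_l$ and has dimension at most $e\,d_l$. Conditionally on the other rotations, (15) with $d=e\,d_l$ gives

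$$\|\chi_JR_ly\|\le\tau\sqrt e\,2^{-e}\|y\|\qquad(y\in\mathcal Y_l),$$

except with probability $\exp(-\tau e\,d_l)$. When this holds for every $l$, summing squares bounds the strictly lower contribution to (16). Transposition treats the strictly upper contribution. The second inequality in (15) treats each diagonal block.

The total failure probability is at most

$$12\sum_{e\ge1}16^e\sum_{l\ge1}\exp\big(-\tau e\,4^{(l-e)_+}\big).$$

This is less than one for a large absolute $\tau$, which proves the claim. Fix such an $R$.

### A.4 The interaction matrix

Let $1_J$ denote restriction to the times in an interval $J$ of level $e$. Fewer than $e$ of the intervals $a$ strictly contain $J$. For each of them, $\|1_J\psi_a\|$ and $\|1_J\phi_a\|$ are at most $2\cdot2^{l-e}$. Therefore

$$\|1_J\Psi x\|+\|1_J\Phi x\|\le C\sqrt e\,\|\chi_Jx\|.$$

Together with (16), this gives

$$\|1_J\Psi Rb^\circ R^\top\Phi^\top1_{J'}\|\le C\,e\sqrt e\,2^{-e}. \tag{17}$$

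Each pair of times $j<i$ lies in two distinct intervals with a common parent at exactly one level $e$. The pairs belonging to that level form a block diagonal matrix, with six blocks of the form (17) for each parent. Summing over $e$ bounds the strictly lower triangular part of $\Psi Rb^\circ R^\top\Phi^\top$ by $C$.

The matrix $\Psi_l\Phi_l^\top$ is the direct sum of the matrices $\psi_a\phi_a^\top\otimes I_F$. Its strictly lower triangular part has norm at most one, by the Frobenius bound on each $\psi_a\phi_a^\top$. With (14), this shows that the strictly lower part of $M$ has norm at most $C/q$.

Finally, expand $W_iW_i^\top$ by levels. By symmetry it suffices to treat pairs $l\ge l'$. Let $a\subseteq a'$ be the intervals of these levels that contain $i$. Each of the four corresponding terms is

$$w_l\phi_a(i)\phi_{a'}(i)\,(RbR^\top)_{aa'},$$

and its scalar coefficient is at most $4q^{-1}2^{l'-l}$ in modulus. Use (16) with $J=J'=a'$, and then (14):

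$$\|W_iW_i^\top\|\le\frac Cq\Big(\sum_{l\ge l'}2^{l'-l}\sqrt{l'}\,2^{-l'}+\sum_l|\beta_l|\Big)\le\frac Cq .$$

Hence $\|M\|\le C/q$, which completes the proof of Proposition 7. $\square$

## B An exact last step

We prove Lemma 10. In this appendix $D,K,Z$ are the matrices of Section 2 formed from $B$. Thus $B=I-ZK^{-\top}Z^\top$, and $Z$ is invertible.

### B.1 Reduction to small blocks

By the real Schur theorem, $K^\top$ is block lower triangular in some orthonormal basis, with diagonal blocks of size one or two. Merge consecutive blocks to obtain at most $\lceil\dim E/r\rceil$ diagonal blocks $K_a^\top$, each of size at most $2r$. Let $Z_a$ be the corresponding column blocks of $Z$. By (1),

$$(K^\top)_{aa'}=Z_a^\top Z_{a'}\quad(a>a'),\qquad K_a+K_a^\top=I+Z_a^\top Z_a .$$

Forward substitution in $K^\top g=Z^\top x$ shows that $B$ is the product, with $a=1$ applied first, of the matrices

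$$B_a=I-Z_aK_a^{-\top}Z_a^\top .$$

The map $G_a=K_a^{-\top}Z_a^\top$ is onto, and

$$I-B_a=G_a^\top K_aG_a,\qquad I-B_a^\top B_a=G_a^\top G_a .$$

So $B_a$ is the identity on $\ker G_a$ and a strict contraction on its orthogonal complement. On that complement its normalized matrix is orthogonally equivalent to $K_a$, and $\|K_a-\frac12I\|\le\eta$. By (4), it suffices to prove $\ell(B)\le10$ when $\dim E\le2r$.

### B.2 Removing the skew part

By (1), $\|Z\|^2\le2\eta$. Since $D=ZK^{-1}$, this gives $\|D\|^2\le C\eta$. Choose $e_1,e_2:E\to F$ with $e_1^\top e_1+e_2^\top e_2=I$. For skew symmetric $X$ with $\|X\|\le2\eta$, consider the closed path

$$0,\quad\eta^{1/2}e_1D,\quad\eta^{-1/2}e_1XD,\quad0,\quad\eta^{1/2}e_2D,\quad\eta^{-1/2}e_2XD,\quad0 .$$

It has $\operatorname{skew}(W^\top\Delta W)=DXD$, $\|WD^{-1}\|\le C\sqrt\eta$, and $\|M\|\le C\eta$. Its product $B_X$ from Lemma 6 depends continuously on $X$ and satisfies

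$$(I-B_X)_D=X+\Sigma_X+O(\eta^2),$$

where $\Sigma_X$ is symmetric and $O(\eta)$. Using the Neumann series and $\|D\|^2\le C\eta$, we obtain

$$(I-B_X^{-1}B)_D=K-X-\Sigma_X+O(\eta^2). \tag{18}$$

For small $\eta$, the continuous map

$$X\longmapsto X+\operatorname{skew}(I-B_X^{-1}B)_D=\operatorname{skew}K+O(\eta^2)$$

sends the ball of skew matrices of radius $2\eta$ into itself. Brouwer's theorem provides a fixed point. There $B_X^{-1}B$ is symmetric, and by (18) it equals $I-D(\frac12I+O(\eta))D$. It is therefore a positive semidefinite contraction. Lemmas 5(a) and 6 give

$$\ell(B)\le\ell(B_X)+\ell(B_X^{-1}B)\le6+4 .\qquad\square$$
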